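# Breakdown cascades in imputation by Tukey depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imputation by data depth moves each incomplete observation to the deepest position compatible with its observed coordinates, and repeats this on the completed data. We ask how many outliers the Tukey depth version of this iteration withstands. For one incomplete column, we determine the number for every sample in general position, to within one once it exceeds the dimension. It can be far smaller than the depth of the observation, because a displaced imputation acts as a new outlier. If more than a third of the column is missing completely at random, a bounded number of outliers carries all imputations away with high probability, whatever the distribution. For Gaussian data in dimension at least three, a single outlier carries away a positive fraction of them at every positive missing rate, and we compute this fraction. In dimension at least four, the iteration can diverge under a contamination that leaves least squares imputation consistent.

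## 1 Introduction

Data sets with missing entries often also contain gross errors, and an imputation method should not spread the errors to the entries it fills in. Mozharovskyi, Josse and Husson (2020), henceforth MJH, impute by iterated maximization of a depth function. They suggest the Tukey depth when robustness matters, and support this by simulations. Their consistency theorems concern uncontaminated elliptical samples.

Two lines of work bear on this suggestion. The first concerns complete data. Donoho and Gasko (1992) showed that depth-trimmed estimators resist a number of outliers determined by the trimming depth. See Nagy and Dvořák (2021) for depth regions, and Chen and Tyler (2002) and Liu, Zuo and Wang (2016) for the Tukey median. The second concerns robust estimation from incomplete data. Cheng and Victoria-Feser (2002) observed that a robustified EM algorithm can lose its robustness, and Danilov, Yohai and Zamar (2012) extended S-estimators to missing entries. Sued and Yohai (2010) bounded the breakdown point of a location estimator with missing responses.

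In the algorithm of MJH, the imputed points join the cloud that defines the depth at the next step. Here we determine what this feedback does to the breakdown point, a question that does not seem to have been studied. The effect differs from the propagation of cellwise outliers (Alqallaf et al., 2009), since it occurs with a single contaminated row.

A bivariate example shows what is at stake. Let $x_j=j$ for $j=1,\dots,n$, with $n$ odd, and let $y_j$ be missing for odd $j$. If depth is computed from the complete rows only, the central imputations resist about $n/4$ outliers. Now run the iteration with just two outliers, $(0,M)$ and $(n+1,M)$. They pull up the two outermost imputations, these four points pull up the next two, and so on. In the end every imputation tends to infinity with $M$.

In general, each incomplete row turns out to have a threshold, its depth among the complete rows, and it gives way when the number of displaced points passes this threshold. Such threshold processes are classical in the study of fibre bundles (Daniels, 1945) and collective behaviour (Granovetter, 1978). Our contribution is to show that depth imputation is governed by one, and to analyse it through the geometry of the sample.

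Section 2 gives the finite-sample result. Section 3 derives critical missing rates and the effect of one outlier. Section 4 bounds the size of the displacement, and Section 5 concludes. All proofs are in the supplementary materials that follow the references.

## 2 Breakdown of imputation by depth maximization

### 2.1 The algorithm

For a finite family $S$ of points, let $\operatorname{dep}(z|S)$ be the smallest number of its members in a closed halfspace containing $z$. This is the unnormalized Tukey depth.

Let $d=k+1\ge2$. The *clean* sample has rows $(x_j,y_j)\in\mathbb R^k\times\mathbb R$, $j=1,\dots,n$. The entry $y_j$ is missing for $j\in I$ and observed for $j\in\mathcal C=\{1,\dots,n\}\setminus I$. We assume *general position*: any $k+1$ or fewer of the $x_j$ are affinely independent. Nothing is assumed about the observed $y_j$.

The sample is contaminated by adding $m$ complete rows. Given starting values $y_i^0$, $i\in I$, let $Z^t$ consist of the complete clean rows, the added rows and the points $(x_i,y_i^t)$, $i\in I$. Algorithm 1 of MJH, with their averaging rule (3), reads

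$$
y_i^{t+1}=\text{midpoint of the interval }\ \operatorname*{argmax}_{y\in\mathbb R}\ \operatorname{dep}\bigl((x_i,y)\,|\,Z^t\bigr),\qquad i\in I. \tag{1}
$$

### 2.2 The breakdown number

We follow the addition version of the breakdown concept of Donoho and Huber (1983). The starting values are held fixed, so that a failure cannot be attributed to a non-robust start.

**Definition 1.** The *breakdown number* $m_i$ of row $i\in I$ is the least $m$ for which $|y_i^t|$ is unbounded as the $m$ added rows and the time $t$ vary.

The failures we prove are of a stronger kind. Let $y_-$ be the smallest of the observed clean $y_j$ and the starting values.

**Definition 2.** Fix $a_1,\dots,a_m\in\mathbb R^k$ and add the rows $(a_l,M)$. Row $i\in I$ is *lifted* if there are $\kappa>0$ and $t_0$ such that

$$
y_i^t-y_-\ \ge\ \kappa\,(M-y_-)\qquad\text{for all }t\ge t_0,
$$

for all observed values $y_j$, all starting values and all $M>y_-$.

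A lifted row thus breaks down whether one starts from the mean, the median or the true missing values. The inequality also holds at every fixed point of (1), since a fixed point may serve as the start.

Put

$$
c_i=\operatorname{dep}\bigl(x_i\,|\,(x_j)_{j\in\mathcal C}\bigr),\qquad 
\nu(N)=\#\{j\in I: c_j<N\},\qquad 
b_i=\max_{N=0,\dots,c_i}\bigl(N-\nu(N)\bigr).
$$

Proposition 1, in the spirit of Donoho and Gasko (1992), is the benchmark without feedback.

**Proposition 1 (Complete-case reference).** *If the depth in (1) is computed from the complete clean rows and the added rows only, then $m_i\ge c_i$.*

Theorem 1 states that feedback replaces $c_i$ by $b_i$.

**Theorem 1 (Breakdown number).** *For the iteration (1) and every $i\in I$,*

$$
b_i\ \le\ m_i\ \le\ \max(b_i+1,\,d).
$$

*Moreover, if the clean $x_j$ lie in the interior of the convex hull of $a_1,\dots,a_m$, then all rows with $b_i<m$ are lifted.*

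## 3 How many outliers does it take?

From now on each $y_j$ is missing with probability $p\in(0,1)$, independently of everything else.

### 3.1 More than a third missing

Above $p=1/3$, the number of outliers needed does not grow with $n$, whatever the design.

**Theorem 2 (Total breakdown).** *Let the $x_j$ be fixed, let $p>1/3$, and put $\zeta=\tfrac14\bigl(\sqrt{4/p-3}-1\bigr)^2<1$. For all $n$ and $m\ge1$,*

$$
P\Bigl(\max_{i\in I}b_i\ge m\Bigr)\le\zeta^m .
$$

*Hence $m\ge d$ outliers placed as in Theorem 1 lift every incomplete row with probability at least $1-\zeta^m$. If $d=2$, the probability in the display converges to $\zeta^m$ as $n\to\infty$.*

For $d=2$ and $p=1/2$, two outliers destroy all imputations with probability above $0.85$ at every sample size.

### 3.2 The asymptotic breakdown point

Let the $x_j$ now be i.i.d. copies of a vector $X$ with a density, and let $D(x)$ be the population Tukey depth of $x$ with respect to $X$.

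**Theorem 3 (Asymptotic breakdown point).** *Almost surely, $\max_{i\in I}|m_i/n-\varepsilon(x_i)|\to0$, where*

$$
\varepsilon(x)=\sup_{0\le\alpha\le D(x)}\bigl\{(1-p)\alpha-p\,P(D(X)<\alpha)\bigr\}.
$$

The benchmark from Proposition 1 is $(1-p)D(x)$.

For elliptical $X$, affine equivariance allows us to take $X$ spherical, so that $|x|$ is the Mahalanobis distance. Write $\bar F(r)=P(X_1\ge r)$ and $\bar G(r)=P(|X|\ge r)$. Let $\omega$ be uniform on the unit sphere of $\mathbb R^k$.

**Corollary 1 (Critical missing rates).**

1. *If $d=2$, then $\varepsilon(x)=(1-3p)_+\,D(x)$ for every density.*
2. *Let $d\ge3$. Put $p_c=0$ if $X$ is Gaussian. If $X$ is Student with $\lambda$ degrees of freedom, put $p_c=\rho_\infty/(1+\rho_\infty)$, where $\rho_\infty=E[(\omega_1)_+^\lambda]$. For $p\le p_c$, $\varepsilon$ is positive everywhere. For $p>p_c$,*
$$\varepsilon(x)=0\iff|x|\ge r_*.$$
*Here $r_*=0$ if $p\ge1/3$, and otherwise $r_*$ is the unique positive root of $(1-p)\bar F(r)=p\,\bar G(r)$.*

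For Cauchy data, $p_c=1/(1+\pi)$ when $d=3$, and $p_c=3/19$ when $d=6$.

### 3.3 A single outlier

A zero breakdown point only says that $o(n)$ outliers suffice. Theorem 4 shows that for Gaussian data one is enough.

**Theorem 4 (One outlier).** *Let $X\sim\mathcal N(0,I_k)$ and $d\ge3$. Add the single row $(a,M)$ with $a=(\log n,0,\dots,0)^\top$. For any fixed $r_*<r_1<R<\infty$, with probability tending to one, all incomplete rows with $r_1\le|x_i|\le R$ are lifted. The fraction of incomplete rows that are lifted converges in probability to $\bar G(r_*)>0$.*

Table 1 evaluates this limit at the missing rates used in the simulations of MJH.

| | $p=0.05$ | $p=0.15$ | $p=0.25$ | $p\ge1/3$ |
|---|---|---|---|---|
| $d=3$ | $<0.01$ | $0.17$ | $0.85$ | $1$ |
| $d=4$ | $0.05$ | $0.74$ | $0.98$ | $1$ |
| $d=6$ | $0.65$ | $0.97$ | $>0.99$ | $1$ |

*Table 1: Limiting fraction of imputations carried away by one outlier, for Gaussian data.*

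## 4 Comparison with regression imputation

Breakdown alone would be of little concern if the constant $\kappa$ were exponentially small in $n$. Theorem 5 shows that it is in fact larger than $1/n$, the order of the weight that least squares gives to one observation.

**Theorem 5 (Size of the displacement).** *Let $X\sim\mathcal N(0,I_k)$ and $d\ge4$. Add $d$ rows $(a_l,M)$, where the $a_l$ are the vertices of a regular simplex with centre $0$ and inradius $\log n$. Fix $r_1>r_*$ and*

$$
\beta>\beta_0:=1-(p/2)^{2/(d-2)} .
$$

*There is a constant $C$ such that, with probability tending to one,*

$$
y_i^t-y_-\ \ge\ n^{-\beta}(M-y_-)
$$

*simultaneously for all $i\in I$ with $|x_i|\ge r_1$, all $t\ge C\log n$, all starting values and all $M>y_-$.*

Since $\beta_0<1$, the expected ranking of the two methods can be reversed.

**Corollary 2 (Least squares can be the more resistant method).** *In Theorem 5, let the clean rows be i.i.d. Gaussian in $\mathbb R^d$, and let $M=n^{\beta'}$ with $\beta_0<\beta'<1$. The least squares imputations converge in probability to the conditional means, uniformly over $I$. The Tukey depth imputations of all rows with $|x_i|\ge r_1$, started from the mean or the median and iterated at least $C\log n$ times, tend to infinity in probability.*

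Least squares imputation is also the fixed point of the Mahalanobis depth algorithm. Indeed, by Theorem 3 of MJH the imputed rows have zero residuals at that fixed point, so they drop out of the normal equations.

## 5 Conclusions

Iterated imputation does not inherit the robustness of the Tukey depth. The loss comes from the shallow incomplete rows, which fail first and then act as outliers. For one incomplete column, Proposition 1 gives a remedy: leave the imputed rows out of the cloud that defines the depth.

Our results concern exact depth, one incomplete column and the averaging rule in (1), which the proofs use. We do not show that $\beta_0$ is sharp, and Theorem 5 does not cover $d=3$. Theorems 4 and 5 are asymptotic, and convergence may be slow. The outliers are large and placed adversarially, so there is no conflict with the good performance that MJH report under random Cauchy contamination. For general missingness patterns, where complete rows can be scarce, a remedy remains to be found.

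## References

Alqallaf, F., Van Aelst, S., Yohai, V. J. and Zamar, R. H. (2009). Propagation of outliers in multivariate data. *Ann. Statist.* 37, 311–331.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.

Chen, Z. and Tyler, D. E. (2002). The influence function and maximum bias of Tukey's median. *Ann. Statist.* 30, 1737–1759.

Cheng, T.-C. and Victoria-Feser, M.-P. (2002). High-breakdown estimation of multivariate mean and covariance with missing observations. *Br. J. Math. Stat. Psychol.* 55, 317–335.

Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. R. Soc. Lond. A* 183, 405–435.

Danilov, M., Yohai, V. J. and Zamar, R. H. (2012). Robust estimation of multivariate location and scatter in the presence of missing data. *J. Amer. Statist. Assoc.* 107, 1178–1186.

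Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* 20, 1803–1827.

Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 157–184. Wadsworth.

Granovetter, M. (1978). Threshold models of collective behavior. *Amer. J. Sociol.* 83, 1420–1443.

Liu, X., Zuo, Y. and Wang, Q. (2016). Finite sample breakdown point of Tukey's halfspace median. arXiv:1604.07039.

Mozharovskyi, P., Josse, J. and Husson, F. (2020). Nonparametric imputation by data depth. *J. Amer. Statist. Assoc.* 115, 241–253. arXiv:1701.03513.

Nagy, S. and Dvořák, J. (2021). Illumination depth. *J. Comput. Graph. Statist.* 30, 78–90.

Sued, M. and Yohai, V. J. (2010). Robust location estimation with missing data. arXiv:1004.5418.

---

# Supplementary materials: proofs

## A Finite samples

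We call the last coordinate of a row its *height*. For a cloud $Z$ of points $(x_j,y_j)$ and a fixed $i\in I$, put

$$
U(y)=\min_{v\in\mathbb R^k}\#\{j: y_j+v^\top(x_j-x_i)\ge y\},\qquad
L(y)=\min_{v\in\mathbb R^k}\#\{j: y_j-v^\top(x_j-x_i)\le y\}.
$$

A closed halfspace can be tilted slightly about a boundary point without gaining points of $Z$. Vertical halfspaces may therefore be ignored, and

$$\operatorname{dep}((x_i,y)|Z)=\min(U(y),L(y)).$$

The function $U$ is nonincreasing and $L$ is nondecreasing. Below, $u$ always denotes a unit vector of $\mathbb R^k$.

**Lemma 1.** *Let $x\notin S\subset\mathbb R^k$, with $S\cup\{x\}$ in general position, and let $q=\operatorname{dep}(x|S)$. There is $\gamma>0$ such that, for every $u$, at least $q$ points $x'\in S$ satisfy $u^\top(x'-x)\ge\gamma$.*

**Proof:** Let $q\ge1$. The vectors $x'-x$ orthogonal to a given $u$ are linearly independent. A small perturbation of $u$ makes all their inner products with $u$ negative and preserves the other signs. Hence at least $q$ of the numbers $u^\top(x'-x)$ are positive. The $q$-th largest of these numbers is thus a positive continuous function on the sphere. Take $\gamma$ to be its minimum. $\square$

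**Lemma 2.** *There is $K_i$, depending only on the clean observed data, with the following property. Let $K\ge K_i$, and let $Z$ contain the complete clean rows and have fewer than $c_i$ points with height outside $[-K,K]$. Then every maximizer of $y\mapsto\operatorname{dep}((x_i,y)|Z)$ lies in $[-K,K]$.*

**Proof:** We may assume $c_i\ge1$. Take $\gamma$ from Lemma 1 for $x_i$ and the complete clean rows. Put

$$K_0=\max_{j\in\mathcal C}|y_j|,\qquad\Delta=\max_{j\in\mathcal C}|x_j-x_i|,\qquad K_i=K_0(1+2\Delta/\gamma).$$

Suppose that some $y>K$ attains the maximal depth $q$. Taking $v=0$ gives $q\le U(y)<c_i$.

By Lemma 1, $x_i$ is interior to the convex hull of $(x_j)_{j\in\mathcal C}$. Let $(x_i,y^\circ)$ be the highest point over $x_i$ of the convex hull of the complete clean rows. There is a non-vertical supporting hyperplane at this point, so for some $w$,

$$y_j\le y^\circ+w^\top(x_j-x_i)\qquad\text{for all } j\in\mathcal C.$$

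For any $v$, each $j\in\mathcal C$ with $(v-w)^\top(x_j-x_i)\ge0$ is counted in the definition of $L(y^\circ)$. Thus $L(y^\circ)\ge c_i>q$. By maximality of $q$, we get $U(y^\circ)\le q\le U(y)$.

Let $v$ attain $U(y^\circ)$. Since $y>y^\circ$, the last inequalities show that every point counted for this $v$ at level $y^\circ$ is still counted at level $y$. Some $j\in\mathcal C$ is counted at level $y^\circ$, because $(x_i,y^\circ)$ is a convex combination of these rows. Hence $K_0+|v|\Delta\ge y>K_i$, that is, $|v|>2K_0/\gamma$.

Apply Lemma 1 with $u=v/|v|$. It gives $c_i$ complete rows with $y_j+v^\top(x_j-x_i)\ge K_0\ge y^\circ$. So $U(y^\circ)\ge c_i>q$, a contradiction. The case $y<-K$ is symmetric. $\square$

**Proof of Proposition 1:** For $m<c_i$, apply Lemma 2 with $K=K_i$. $\square$

In all arguments about lifting we translate heights so that $y_-=0$. The maximal depth in (1) is at least one, and points of negative height have depth zero. By induction, all maximizers and all heights then remain nonnegative.

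**Lemma 3.** *Let $Z'$ be obtained from $Z^t$ by lowering heights. If $U(h)\ge L(h)$ holds for $Z'$ at $x_i$, then $y_i^{t+1}\ge h/2$.*

**Proof:** Raising heights can only increase $U$ and decrease $L$, so $U(h)\ge L(h)$ also holds for $Z^t$. The depth at height $h$ then equals $L(h)$, which bounds the depth at every lower height. So the largest maximizer is at least $h$. The smallest is at least $0$. $\square$

**Lemma 4.** *Suppose that the rows of a set $A$ have height at least $h>0$ in $Z^t$, and that $|x_j-x_i|\le\Delta$ for all rows of $Z^t$. Let $0<\gamma\le\Delta$ and $q\le|A|$ be such that*

*(a) for every $u$, at least $q$ rows satisfy $u^\top(x_j-x_i)\ge\gamma$;*

*(b) for some $u$, at most $q$ rows outside $A$ satisfy $u^\top(x_j-x_i)>-\gamma$.*

*Then $y_i^{t+1}\ge\gamma h/(8\Delta)$.*

**Proof:** Put $\sigma=h/(2\Delta)$ and $h'=\sigma\gamma/2\le h/4$. If $|v|\le\sigma$, all rows of $A$ satisfy $y_j+v^\top(x_j-x_i)\ge h'$. If $|v|>\sigma$, the rows given by (a) for $u=v/|v|$ do. Thus $U(h')\ge q$.

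Now take $v=\sigma u$ with $u$ from (b). The quantity $y_j-v^\top(x_j-x_i)$ exceeds $h'$ for rows of $A$, and for rows with $u^\top(x_j-x_i)\le-\gamma$. Thus $L(h')\le q$, and Lemma 3 applies. $\square$

Let $\mathcal A$ consist of the added rows and the lifted rows, and let $\mathcal B$ consist of all other rows. We write $\operatorname{dep}(x_i|\mathcal B)$ for the depth in $\mathbb R^k$. Let $e_i$ be the least number of rows, clean or added, in an open halfspace of $\mathbb R^k$ with $x_i$ on its boundary.

**Lemma 5.** *If $i\in I$ is not lifted, then $\operatorname{dep}(x_i|\mathcal B)>\min(|\mathcal A|,e_i)$.*

**Proof:** Suppose that $q=\operatorname{dep}(x_i|\mathcal B)\le\min(|\mathcal A|,e_i)$. There are $\kappa>0$ and $t_0$ such that all rows of $\mathcal A$ have height at least $\kappa M$ from time $t_0$ on. For small $\gamma$, condition (a) of Lemma 4 holds by compactness of the sphere, and (b) holds with $A=\mathcal A$ by the definition of $q$. Applying Lemma 4 at each $t\ge t_0$ shows that $i$ is lifted. $\square$

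**Proof of Theorem 1:** *Lower bound.* Let $m<b_i$, and choose $N\le c_i$ with $m+\nu(N)<N$. The set $I'=\{j\in I:c_j\ge N\}$ contains $i$. Take $K\ge\max_{j\in I'}\max(K_j,|y_j^0|)$.

If $|y_j^t|\le K$ for all $j\in I'$, then at most $m+\nu(N)<N$ points of $Z^t$ have height outside $[-K,K]$. By Lemma 2, $|y_j^{t+1}|\le K$ for all $j\in I'$. Hence $|y_i^t|\le K$ for all $t$ and all choices of the added rows.

*Upper bound.* Let the $a_l$ surround the clean sample as stated, which is possible whenever $m\ge d$. Let $j\in I\cap\mathcal B$. Every open halfspace with $x_j$ on its boundary contains some $a_l$. By Lemma 1 it also contains at least $\operatorname{dep}(x_j|\mathcal B\setminus\{j\})=\operatorname{dep}(x_j|\mathcal B)-1$ clean rows. So $e_j\ge\operatorname{dep}(x_j|\mathcal B)$, and Lemma 5 gives

$$
\operatorname{dep}(x_j|\mathcal B)>|\mathcal A|\qquad\text{for all }j\in I\cap\mathcal B. \tag{2}
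$$

Let $i\in I\cap\mathcal B$, and choose $u$ such that $\{x:u^\top x\ge u^\top x_i\}$ contains $c_i$ complete clean rows. After a small perturbation, the values $u^\top x_j$ of the clean rows are distinct. Let $j$ maximize $u^\top x_j$ over $I\cap\mathcal B$. The halfspace $\{x:u^\top x\ge u^\top x_j\}$ contains at most $c_i+1$ rows of $\mathcal B$. By (2), $c_i\ge|\mathcal A|$.

Thus every row with $c_j<|\mathcal A|$ is lifted, which gives $|\mathcal A|\ge m+\nu(|\mathcal A|)$. If $i$ is not lifted, then $N=|\mathcal A|$ is admissible in the definition of $b_i$, and so $b_i\ge m$. $\square$

## B Random missingness

**Proof of Theorem 2:** Order the rows along a direction in which the $x_j$ have distinct projections. Let $g_l$ count the incomplete rows with exactly $l$ complete rows to their left, and $g_l'$ those with exactly $l$ to their right. Every $c_i$ is at most $|\mathcal C|/2$. For $N\le|\mathcal C|/2$, no row is counted twice in the sum below, so

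$$
N-\nu(N)\le\sum_{l<N}(1-g_l-g_l'),
$$

with equality if $d=2$.

Reveal the missingness indicators alternately from the left and from the right, each time up to and including the next complete row. Continue with fresh independent indicators once the sample is exhausted. The run lengths are i.i.d. with $P(g=a)=(1-p)p^a$, and the first $|\mathcal C|$ of them are $g_0,g_0',g_1,g_1',\dots$. The sums above are therefore initial values of a random walk $V_N$ with integer steps at most $1$.

Such a walk reaches level $m$ with probability $s^m$. Here $s$ is the extinction probability of the Galton–Watson process with offspring $g+g'$, the least root in $[0,1]$ of

$$s=\Bigl(\frac{1-p}{1-ps}\Bigr)^2 .$$

With $s=w^2$ this becomes $(w-1)(pw^2+pw-1+p)=0$, so $s=\zeta$. This proves the bound.

For $d=2$ we have $\max_ib_i=\max\{V_N:N\le\max_ic_i\}$, and $\max_ic_i\to\infty$ in probability. This proves the limit. $\square$

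**Proof of Theorem 3:** Put $H(\alpha)=P(D(X)<\alpha)$, $\Phi(\alpha)=(1-p)\alpha-pH(\alpha)$ and $\alpha_N=N/(n(1-p))$. By the uniform strong law over halfspaces, almost surely

$$\eta_n:=\max_{i\in I}|\alpha_{c_i}-D(x_i)|\to0 .$$

By the Glivenko–Cantelli theorem, uniformly in $N$,

$$
pH(\alpha_N-\eta_n)-o(1)\le\nu(N)/n\le pH(\alpha_N+\eta_n)+o(1).
$$

If $N\le c_i$, then $\alpha_N-\eta_n\le D(x_i)$. Since $\Phi\le0$ on $(-\infty,0]$,

$$(N-\nu(N))/n\le\Phi(\alpha_N-\eta_n)+o(1)\le\varepsilon(x_i)+o(1).$$

Conversely, for $\eta_n\le\alpha\le D(x_i)$, take the largest $N$ with $\alpha_N\le\alpha-\eta_n$. Then $N\le c_i$ and $(N-\nu(N))/n\ge\Phi(\alpha)-o(1)$. For $\alpha<\eta_n$, use $\Phi(\alpha)\le\eta_n$ and $b_i\ge0$. So $b_i/n=\varepsilon(x_i)+o(1)$ uniformly in $i$, and Theorem 1 completes the proof. $\square$

**Proof of Corollary 1:** For $d=2$, $D(X)$ is uniform on $[0,1/2]$, so $\Phi(\alpha)=(1-3p)\alpha$.

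In the second case $D(x)=\bar F(|x|)$, and hence

$$
\varepsilon(x)=\sup_{r\ge|x|}\{(1-p)\bar F(r)-p\bar G(r)\}.
$$

It suffices to show that $\rho=\bar F/\bar G$ decreases strictly from $\rho(0)=1/2$ to $0$ in the Gaussian case, and to $\rho_\infty$ in the Student case.

We have $\rho(r)=P(T_r\omega_1\ge1)$, where $T_r$ is independent of $\omega$ and distributed as $|X|/r$ given $|X|\ge r$. Its density on $(1,\infty)$ is proportional to $t^{k-1}e^{-r^2t^2/2}$ or to $t^{k-1}(\lambda+r^2t^2)^{-(\lambda+k)/2}$, respectively. In both cases $T_r$ decreases strictly with $r$ in the likelihood ratio order, which gives the monotonicity. As $r\to\infty$, $T_r$ tends in law to $1$ in the first case. In the second it tends to a variable with $P(T\ge t)=t^{-\lambda}$. This gives the limits. $\square$

## C Gaussian samples

Let $X\sim\mathcal N(0,I_k)$ with $k\ge2$, and let $\xi_j$ be the indicator of $j\in I$. Statements about the sample are understood to hold with probability tending to one. The positive constants $c$ and $C$ may change from line to line. We use the standard bounds

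$$
\max_j|x_j|^2\le(2+o(1))\log n,\qquad \bar G(r)\ge e^{-r^2/2}\ge\max(1,r)\,\bar F(r). \tag{3}
$$

We also use the following consequence of the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1).

**(VC)** *Fix $\eta>0$ and a VC class of subsets of $\mathbb R^k\times\{0,1\}$. There is $C$ such that, with probability tending to one, for every set $E$ in the class, the number of pairs $(x_j,\xi_j)$ in $E$ differs from $nP(E)$ by at most $\eta\,nP(E)+C\log n$.*

All classes below consist of Boolean combinations of a bounded number of halfspaces, balls and fixed sets, so (VC) applies to them.

Let $\Gamma$ be the cone of vectors $x$ whose first coordinate is at least $|x|/10$. Put $\ell=(\log n)^{1/5}$, and define $R_n$ by $n\bar F(R_n)=\ell^{10}=\log^2n$. Let $f_i$ count the clean rows $j\ne i$ in the *radial halfspace* $\{x:x_i^\top(x-x_i)\ge0\}$. By (VC),

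$$
f_i\le2n\bar F(|x_i|)+C\log n\qquad\text{for all }i. \tag{4}
$$

In particular, $f_i<\ell^{11}$ whenever $|x_i|\ge R_n$.

**Lemma 6.** *For $j=0,\dots,10$, the set $A_j=\{i\in I:x_i\in\Gamma,\ |x_i|\ge R_n,\ f_i<\ell^j\}$ has at least $2\ell^{j+1}$ elements.*

**Proof:** Define $s_j\ge R_n$ by $n\bar F(s_j)=\ell^{j-1}$, so that $s_j\sim\sqrt{2\log n}$. The number of incomplete rows in $\Gamma\cap\{|x|\ge s_j\}$ is binomial. By (3), its mean $\mu_j$ is at least $c\,\ell^{j+3/2}$. Given such an $x_i$, the mean of $f_i$ is at most $\ell^{j-1}$, so $f_i\ge\ell^j$ has probability at most $1/\ell$. Chebyshev's and Markov's inequalities give $|A_j|\ge\mu_j/2$. $\square$

**Proof of Theorem 4:** Almost surely, the clean $x_j$ together with $a$ are in general position. By Lemma 1, $e_i$ is then the depth of $x_i$ among all other rows, and $e_i\le f_i+1$.

Call a closed halfspace with $x_i$ on its boundary *minimal* if it contains exactly $e_i$ other rows. If one of these rows is in $\mathcal A$, then $\operatorname{dep}(x_i|\mathcal B)\le e_i$. Lemma 5 therefore yields the rule

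$(*)$ *A row $i\in I$ is lifted if $e_i\le|\mathcal A|$ and some minimal halfspace contains a row of $\mathcal A$.*

*Step 1: the cone.* Choose $r_0>r_1$ such that, for $r\ge r_0$,

$$\bar F(0.996r)\ge8\bar F(r)\qquad\text{and}\qquad pP(X\in\Gamma)\bar G(r)\ge16\bar F(r).$$

Let $x_i\in\Gamma$ with $r=|x_i|\ge r_0$. If $\{x:u^\top(x-x_i)\ge0\}$ misses $a$, then $u_1<r/\log n=o(1)$, and so

$$u^\top x_i\le(\sqrt{0.99}+o(1))\,r\le0.996r.$$

By (3), $n\bar F(0.996r)\ge n^{0.007}$. By (VC), this halfspace contains at least $\frac12n\bar F(0.996r)$ other rows, which by (4) is more than $f_i+1$. Thus every minimal halfspace contains $a$. By $(*)$, all incomplete rows in $\Gamma\cap\{|x|\ge r_0\}$ with $f_i<N:=|\mathcal A|$ are lifted. There are consequently fewer than $N$ such rows.

Lemma 6 now excludes $\ell^j\le N\le\ell^{j+1}$ for $j=0,\dots,10$. Suppose that $\ell^{11}\le N\le4n\bar F(r_0)$, and choose $r\ge r_0$ with $4n\bar F(r)=N$. By (4), all rows with $|x_i|\ge r$ have $f_i<N$. By (VC), at least $2N-C\log n\ge N$ of them are incomplete and lie in $\Gamma$, which is impossible.

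So $|\mathcal A|>4n\bar F(r_0)$. By (4), $e_i\le|\mathcal A|$ whenever $|x_i|\ge r_0$. In particular, all incomplete rows in $\Gamma\cap\{|x|\ge r_0\}$ are lifted.

*Step 2: the other directions.* We may enlarge $R$, so let $R>r_0$. By (VC), uniformly over rows with $r_0\le|x_i|\le2R$, the normal of a minimal halfspace is within $o(1)$ of $x_i/|x_i|$.

The half-angle of $\Gamma$ exceeds $84^\circ$. If the angle between such an $x_i$ and $a$ is at most $160^\circ$, a minimal halfspace therefore meets $\Gamma\cap\{|x|\ge r_0\}$ in a set whose probability is bounded below. This set contains an incomplete row, which is lifted by Step 1. So $i$ is lifted by $(*)$.

If the angle is larger and $r_0\le|x_i|\le R$, a minimal halfspace contains all points of norm between $1.5R$ and $2R$ within $45^\circ$ of $x_i$. These points include a part of the region just treated whose probability is bounded below. By $(*)$ again, all incomplete rows with $r_0\le|x_i|\le R$ are lifted.

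*Step 3: moving inward.* By the proof of Corollary 1,

$$
\delta:=\min_{r_1\le r\le r_0}\bigl\{\min(\bar F(r),p\bar G(r))-(1-p)\bar F(r)\bigr\}>0 .
$$

Take $R$ so large that $\bar G(R)<\delta/3$. Suppose that some incomplete row with norm in $[r_1,R]$ is not lifted, and let $i$ be the one of largest norm $r$. Then $r<r_0$. Apart from $i$, the rows of $\mathcal B$ in its radial halfspace are complete or have norm above $R$. Hence

$$
\operatorname{dep}(x_i|\mathcal B)/n\le(1-p)\bar F(r)+\bar G(R)+o(1).
$$

On the other hand, $e_i/n=\bar F(r)+o(1)$ and $|\mathcal A|/n\ge p\bar G(r)-\bar G(R)-o(1)$. This contradicts Lemma 5.

Letting $r_1\downarrow r_*$ and $R\to\infty$ shows that the lifted fraction is at least $\bar G(r_*)-o_P(1)$. By Theorem 3 and Corollary 1, for any fixed $r<r_*$ the rows with $|x_i|\le r$ have $m_i\ge cn$. They are not lifted, which gives the matching upper bound. $\square$

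For Theorem 5 we need a height profile that reproduces itself as it moves inward. Let $k\ge3$ and $\beta_0<\beta<1$, and let $Q\sim\chi^2_{k-1}/2$. Then

$$Ee^{\beta Q}=(1-\beta)^{-(k-1)/2}>2/p.$$

We can therefore fix a small $\delta>0$ and a large integer $J$ such that the step function

$$
\psi(z)=\mathbf 1\{z\ge\delta\}\exp\bigl(\beta\delta\min(\lfloor z/\delta\rfloor,J)\bigr)
$$

satisfies $pE\psi(Q)>2$. Its maximum $\bar\psi=e^{\beta\delta J}$ exceeds $2$.

**Lemma 7.** *There are $\eta>0$ and $r_2$ with the following property. Let $|x|=r\ge r_2$ and $Y=\xi\,\psi\bigl((|X|^2-r^2)/2\bigr)$, where $\xi$ is Bernoulli$(p)$ and independent of $X$. Then*

$$
\inf_vP\bigl(Y+v^\top(X-x)\ge2\bigr)\ge\bar F(r),\qquad
\inf_vP\bigl(Y-v^\top(X-x)\le2\bigr)\le(1-\eta)\bar F(r).
$$

**Proof:** Let $S(t)=P(\omega_1\ge t)$, and let $s$ be the density of $\omega_1$. Since $s(t)\propto(1-t^2)^{(k-3)/2}$ on $(-1,1)$ and $k\ge3$, the function $S$ is convex on $[0,\infty)$.

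For $v\ne0$ put $\theta=1/|v|$. By rotation invariance and $v^\top x\le r|v|$, the first probability is at least

$$
\pi(\theta)=E\,S\Bigl(\frac{r-\theta(Y-2)}{|X|}\Bigr).
$$

If $\theta\le r/\bar\psi$, the argument of $S$ is nonnegative. Writing $\varphi$ for the standard normal density, convexity gives

$$
\pi(\theta)\ge\bar F(r)+\theta\,E\Bigl[\frac{s(r/|X|)}{|X|}(Y-2)\Bigr]
=\bar F(r)+\theta\,\varphi(r)\,E[Y-2\mid X_1=r].
$$

The last expectation equals $pE\psi(Q)-2>0$.

If $\theta>r/\bar\psi$, restrict to the event $Y=\bar\psi$, on which the argument of $S$ is at most $2/\bar\psi<1$. By (3), for large $r$,

$$
\pi(\theta)\ge S(2/\bar\psi)\,P(Y=\bar\psi)\ge S(2/\bar\psi)\,p\,e^{-\delta J}r\bar F(r)\ge\bar F(r).
$$

The same event handles $v=0$. This proves the first inequality.

For the second, let $x=(r,0,\dots,0)^\top$ and $v=x/\tau$ with $\tau>0$. The event is $X_1\ge r+\tau(Y-2)/r$. For large $r$ it implies $X_1^2\ge r^2-4\tau$. Hence it implies $Y\ge\xi\psi(Q-2\tau)$, where $Q=(|X|^2-X_1^2)/2$ is independent of $X_1$. Its probability is thus at most

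$$E\bar F\bigl(r+\tau(\xi\psi(Q-2\tau)-2)/r\bigr).$$

As $r\to\infty$, $\bar F(r+z/r)/\bar F(r)\to e^{-z}$ uniformly for bounded $z$. So the ratio of this bound to $\bar F(r)$ tends to

$$
Ee^{-\tau(\xi\psi(Q-2\tau)-2)}=1-\tau\bigl(pE\psi(Q)-2\bigr)+o(\tau).
$$

Fix $\tau$ so small that this is less than $1$. $\square$

**Proof of Theorem 5:** Since $\beta>\beta_0$ is arbitrary, we may assume $\beta<1$ and lose powers of $\log n$. Every use of Lemma 4 below has $\Delta=C\log n$.

*Step 1: the extreme rows.* Let $E_i(x)$ be the depth of $x$ among the clean $x_j$ with $j\ne i$, and put $\gamma=(\log n)^{-k-6}$. We claim that

$$
E_i((1-\gamma)x_i)=E_i(x_i)=E_i((1+\gamma)x_i)\qquad\text{whenever }|x_i|\ge R_n. \tag{5}
$$

Recall that $E_i(x_i)\le f_i<\ell^{11}$ and $|x_i|\le2\sqrt{\log n}$ for these rows. The sets $\{\varrho\ge0:E_i(\varrho x_i/|x_i|)\ge e\}$, for integers $1\le e\le\ell^{11}+1$, are intervals. They are determined by the other rows and the direction of $x_i$. If (5) fails, then $|x_i|$ is within $2\gamma\sqrt{\log n}$ of one of their endpoints.

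Given the other rows, the direction and the event $|x_i|\ge R_n$, the density of $|x_i|$ is $O(\sqrt{\log n})$. The conditional probability of being this close to an endpoint is therefore $O(\ell^{11}\gamma\log n)$. Since $n\bar G(R_n)=O((\log n)^{(k+3)/2})$, a union bound proves (5).

Next we verify (a) and (b) of Lemma 4 for these rows, with margin $\gamma/2$, with $q=E_i(x_i)+1$, and with any $A$ containing the added rows. By (VC), $E_i\ge cn$ on the unit ball.

For (a), the convex set $\{E_i\ge q-1\}$ contains the unit ball and $(1+\gamma)x_i$. It hence contains the ball of radius $\gamma/2$ about $x_i$. So each halfspace $\{x:u^\top(x-x_i)\ge\gamma/2\}$ contains at least $q-1$ clean rows. It also contains an added row, because $\max_lu^\top a_l\ge\log n$.

For (b), by (5) some halfspace $\{x:u^\top x\ge(1-\gamma)u^\top x_i\}$ contains only $q-1$ clean rows other than $i$. It must miss the unit ball, so $u^\top x_i\ge1$. It therefore contains $\{x:u^\top(x-x_i)>-\gamma/2\}$.

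Put $\kappa=\gamma/(16\Delta)$. Taking $A$ to be the added rows shows that the rows of $A_0$ have height at least $\kappa M$ for all $t\ge1$. For $j=0,\dots,10$ in turn, take $A$ to be $A_j$ together with the added rows. By Lemmas 4 and 6, all incomplete rows with $|x_i|\ge R_n$ and $f_i<\ell^{j+1}$ have height at least $\kappa^{j+2}M$ for all $t\ge j+2$. Thus

$$
y_i^t\ge h_*:=\kappa^{12}M\ge M(\log n)^{-C}\qquad\text{for }i\in I,\ |x_i|\ge R_n,\ t\ge12. \tag{6}
$$

*Step 2: from $R_n$ to $r_2$.* Put $w_j=|x_j|^2/2$ and $W=R_n^2/2$. For $i\in I$ with $r_2\le|x_i|\le R_n$, and for $h>0$, define a cloud $Z'$ as follows. Clean row $j$ has height $h\,\xi_j\psi(w_j-w_i)$, and the added rows have height $0$.

We have $n\bar F(|x_i|)\ge\log^2n$. Lemma 7 and (VC) therefore give $U(2h)\ge L(2h)$ for $Z'$, simultaneously for all such $i$, and by scaling for all $h$. By Lemma 3,

$$
y_j^t\ge h\,\psi(w_j-w_i)\ \text{ for all }j\in I\quad\Longrightarrow\quad y_i^{t+1}\ge h. \tag{7}
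$$

For integers $s\ge-J$ put $h_s=h_*e^{-\beta\delta(s+J)}$. We show by induction that $y_i^t\ge h_s$ whenever

$$i\in I,\qquad |x_i|\ge r_2,\qquad w_i\ge W-s\delta,\qquad t\ge12+s_+ .$$

If $w_i\ge W$, and in particular if $s\le0$, this follows from (6). Let $s\ge1$, $W-s\delta\le w_i<W$ and $t\ge11+s$. For $1\le l\le J$, every incomplete row with $w_j\ge w_i+l\delta$ has $y_j^t\ge h_{s-l}=h_se^{\beta\delta l}$, by the induction hypothesis. So (7) applies with $h=h_s$, which completes the induction.

By (3), $W\le\log n$. Taking $s=\lceil W/\delta\rceil$, we find that all incomplete rows with $|x_i|\ge r_2$ have height at least $c\,h_*n^{-\beta}$ for all $t\ge C\log n$.

*Step 3: from $r_2$ to $r_1$.* We may assume $r_2>r_1$. Since $r_1>r_*$, there is a constant $\gamma'\in(0,r_1)$ such that

$$
\bar F(r-\gamma')-p\bar F(r+\gamma')<\min\bigl(\bar F(r+\gamma'),\,p\bar G(r+\gamma')\bigr)\qquad\text{for }r_1\le r\le r_2. \tag{8}
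$$

Let $r'\le r_2$. Let $A$ consist of the added rows and the incomplete rows of norm at least $r'$, and suppose that they all have height at least $h$. Consider $i\in I$ with $r=|x_i|\in[\max(r_1,r'-\gamma'),r']$, and use the margin $\gamma'$ in Lemma 4.

Up to $o(n)$, the count in (b) for $u=x_i/r$ is at most $n$ times the left side of (8). Up to $o(n)$, the counts in (a) and $|A|$ are at least $n$ times the right side. Hence Lemma 4 applies, and the next height of row $i$ is at least $ch/\log n$.

A bounded number of such steps reaches $r_1$, at the cost of a power of $\log n$. $\square$

**Proof of Corollary 2:** The added rows change the normalized Gram matrix of the regression by $O(\log^2n/n)$. They change the right side of the normalized normal equations by $O(M\log n/n)$. The coefficients therefore have error $O_P(n^{-1/2}+n^{\beta'-1}\log n)$, and (3) gives uniform consistency of the imputations.

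For the iteration (1) with either start, $|y_-|=O_P(\sqrt{\log n})$. Theorem 5 with $\beta_0<\beta<\beta'$ gives $y_i^t\ge n^{\beta'-\beta}-O_P(\sqrt{\log n})$, uniformly over the stated rows and times. $\square$
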